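# The Exact Curse of Dimensionality for Copula-based Kernel Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to detect dependence among $d\ge3$ random variables when nothing is assumed about smoothness. A single test is compared with an oracle that knows the copula but not the marginals. If the copula density is bounded and the oracle needs $n$ observations, then a kernel test on ranks needs $n^{\gamma_d+o(1)}$, where $\gamma_3=7/4$, $\gamma_4=17/8$, and $\gamma_d=d/2$ for $d\ge5$. No test has a smaller exponent. Polynomial-time versions attain $15/8$, $11/5$ and $d/2$, and we prove matching low-degree lower bounds for the first two values. For arbitrary copulas, including singular ones, the exponent lies between $\gamma_d$ and $d/2+1$.

## 1. Introduction

Detecting dependence is a basic step in feature selection, structure learning and independent component analysis. Póczos, Ghahramani & Schneider (2012) asked for a method that is unaffected by increasing transformations of the variables and remains usable when their number $d$ is large. They proposed the maximum mean discrepancy (MMD) between the copula and the uniform distribution, and estimated it at a rate whose exponent does not depend on $d$. Such a rate does not imply power, because the quantity being estimated can itself be tiny (Ramdas et al., 2015). It leaves open how much the dimension really costs, and whether kernels on ranks are the best tool.

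The standard theory answers these questions for smooth alternatives at a prescribed $L^2$ distance from independence (Ingster, 1989; Li & Yuan, 2019; Berrett et al., 2021; Albert et al., 2022). Without smoothness, no test has uniform power at a given distance (Berrett et al., 2021). We instead measure the difficulty of each alternative by the sample size of the best test designed for it.

*Our contributions* are the following. (i) We construct one rank test that detects, from $n^{\gamma_d+o(1)}$ observations, every copula with bounded density that any test detects from $n$. (ii) We prove that $\gamma_d$ is optimal for every $d\ge3$. For $d\ge5$ it is attained by a plain multiscale copula MMD. (iii) We give polynomial-time tests with exponent $\beta_d$, and evidence that the gap in dimensions three and four is a computational barrier.

| | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|
| optimal exponent $\gamma_d$ | $7/4$ | $17/8$ | $d/2$ |
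| polynomial-time exponent $\beta_d$ | $15/8$ | $11/5$ | $d/2$ |

The idea is that unknown marginals limit the oracle too. It effectively sees only ranks, and the positions behind the ranks form $d$ hidden random walks. To use fine structure in the copula, the oracle must locate parts of these walks. We show that it can do so only if some product set carries a large local MMD. A universal test can search for that set.

Competition with an oracle was introduced for discrete two-sample testing by Acharya et al. (2011, 2012). There the symmetry is relabeling of the alphabet, and they obtained exponents between $7/6$ and $3/2$. Diakonikolas et al. (2015, 2023) study order-based tests, with difficulty measured by a distance, and we borrow their Ramsey argument. Multiscale copula kernel tests appear in Roy et al. (2019), and scans over product sets in Butucea & Ingster (2013). We know of no earlier determination of the exponents above. The proofs are in the Appendix.

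**Notation**: The dimension $d\ge3$ is fixed, and $[n]=\{1,\dots,n\}$. A copula $C$ is a probability measure on $[0,1]^d$ with uniform marginals, and $\Pi$ is the uniform one. $\mathcal C_B$ is the class of copulas with a density $c\le B$. We fix $B\ge2$ and write $\delta=c-1$. For $k=(k_1,\dots,k_d)$ we put $K=\prod_jk_j$.

## 2. Ranks and the Oracle

Let $\mathcal P(C)$ be the set of laws on $\mathbb R^d$ with continuous marginals and copula $C$.

**Definition 1.** *A test* detects *$C$ if it rejects with probability at most $1/3$ under every law in $\mathcal P(\Pi)$, and at least $2/3$ under every law in $\mathcal P(C)$. The* oracle sample size *$n^*(C)$ is the least number of i.i.d. observations with which some test detects $C$. For a class $\mathcal C$, let $N_{\mathcal C}(n)$ be the least number of observations with which a single test detects every $C\in\mathcal C$ having $n^*(C)\le n$.*

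The rank vectors of $n$ observations form a *matching* $M\subset[n]^d$, that is, a set of $n$ points using each value of each coordinate once. Let $P_n^C$ be its law. Then $P^\Pi_n$ is uniform on the $(n!)^{d-1}$ matchings. Put
$$\mathrm{ov}_n(C)=\sum_M\min\{P_n^C(M),P_n^\Pi(M)\}.$$
The oracle is not required to use ranks, but other information does not help it.

**Lemma 2.** *If $n^*(C)\le m$, then $P^C_m$ and $P_m^\Pi$ have total variation distance at least $1/3$, and $\mathrm{ov}_{bm}(C)\le2e^{-b/18}$ for every integer $b\ge1$.*

## 3. Local Maximum Mean Discrepancies

Our tests have one parameter $N$ and use $(2d+3)N$ observations. They depend only on ranks, so we analyze them with uniform marginals. Put $\ell=\log N$, and let $k^*$ be the largest power of two not exceeding $N/\ell^2$.

For each power of two $k_j\le k^*$, cut the $j$-th axis into $k_j$ intervals at the empirical quantiles of the first $N$ observations. These partitions are nested. The grid is *regular* if the intervals at every resolution $k_j$ have lengths in $[1/(2k_j),2/k_j]$. By Chernoff's bound this holds with probability $1-o(1)$. Products of these intervals are the *cells* at resolution $k$. Let $\delta_k$ equal $C(Q)/\Pi(Q)-1$ on each cell $Q$.

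Next take Poisson$(N)$ fresh observations and Poisson$(N)$ synthetic points. A synthetic point takes its $d$ coordinates from $d$ different fresh observations, so its law is $\Pi$. If either Poisson variable exceeds $2N$, we accept. With $\xi_Q,\xi_Q'$ the two counts in $Q$, define for a set $A$ of $|A|$ cells
$$Z(A)=\sum_{Q\in A}\big[(\xi_Q-\xi'_Q)^2-\xi_Q-\xi_Q'\big].$$
This is the $L^2$ statistic of Chan et al. (2014). It estimates without bias $N^2$ times the squared MMD between $C$ and $\Pi$ for the kernel $\sum_{Q\in A}1_Q(u)1_Q(u')$.

**Definition 3.** *A $p$-box is a product $A_1\times\dots\times A_d$ in which each $A_j$ is a union of at most $p$ runs of consecutive grid intervals. The* full scan *rejects if, for some $k$, some $p\le N$ and some $p$-box $A$ at resolution $k$,*
$$Z(A)>\ell^7\Big(\frac NK\sqrt{p(|A|+p)}+p\Big).\tag{1}$$
*The* box scan *uses only $p=1$. The* global test *uses only $p=1$ and $A=[0,1]^d$.*

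The box scan runs in polynomial time and the global test in time $N\ell^{O(1)}$. None of the tests needs to know $B$.

**Lemma 4.** *Fix a regular grid. Under independence each test rejects with probability $o(1)$. For $C\in\mathcal C_B$, each test either rejects with probability $1-o(1)$, or*
$$\int_A\delta_k^2\le\frac{\ell^8}N\sqrt{p(|A|+p)}\quad\text{for all }(k,p,A)\text{ that it scans.}\tag{2}$$
*For arbitrary $C$, the global test either rejects with probability $1-o(1)$, or*
$$\|\delta_k\|_2^2\le\ell^8\big(\sqrt K/N+K/N^2\big)\quad\text{for all }k.\tag{3}$$
*The $o(1)$ terms are uniform in $C$ and in the grid.*

## 4. Dependence Detection

**Theorem 5** (Optimal exponent). *For every $d\ge3$ and $B\ge2$,*
$$N_{\mathcal C_B}(n)=n^{\gamma_d+o(1)}.$$
*The full scan attains this exponent. For $d\ge5$, so does the global test.*

**Theorem 6** (Polynomial time). *With $n^{\beta_d+o(1)}$ observations, the box scan detects every $C\in\mathcal C_B$ having $n^*(C)\le n$.*

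**Theorem 7** (Arbitrary copulas). *With $n^{d/2+1+o(1)}$ observations, the global test detects every copula having $n^*(C)\le n$.*

The main step is to show that small local MMDs defeat every test.

**Proposition 8.** *Let $\gamma=\gamma_d$ for the full scan, $\gamma=\beta_d$ for the box scan, and $\gamma=d/2$ for the global test with $d\ge5$. Fix $\varepsilon\in(0,1/2)$. Let $\theta>0$ be small enough in terms of $d$ and $\varepsilon$, with $1/\theta$ an even integer. Let $L$ be a large integer, $n=L^{1/\theta}$, and $n^{\gamma+\varepsilon}\le N\le n^d$. If $C\in\mathcal C_B$ satisfies (2) for some regular grid, then $\mathrm{ov}_n(C)\ge e^{-O(L)}$.*

The upper bounds in Theorems 5 and 6 follow. Given $N$, take the largest $L$ with $n^{\gamma+\varepsilon}\le N$. If $n^*(C)\le n/L^2$, then Lemma 2 gives $\mathrm{ov}_n(C)\le2e^{-L^2/18}$. So (2) fails for every regular grid, and the test rejects with probability $1-o(1)$. Since $n/L^2=N^{(1-2\theta)/(\gamma+\varepsilon)-o(1)}$, it remains to let $\varepsilon,\theta\to0$.

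## 5. Hard Alternatives

The lower bounds use a localized version of the random perturbations of Ingster (1989) and Paninski (2008). Take integers $t\le T$, an integer $k$ divisible by $2T$, and $a\in(0,1]$.

Divide $[0,1]$ into $T$ equal segments. For each coordinate, let $S_j$ be the union of $t$ segments chosen at random. Divide $[0,1]$ also into intervals of length $2/k$, and let $h$ be $1$ on their left halves and $-1$ on their right halves. Give each product $Q$ of such intervals an independent random sign $\zeta_Q$, and set
$$c=1+ag,\qquad g(u)=\zeta_Q\prod_jh(u_j)1_{S_j}(u_j)\quad(u\in Q).$$
This is a copula density bounded by 2.

**Lemma 9.** *If $T\le n$, $k^2=O(nT)$ and $t=O(na^2(t/T)^d)$, then every such copula has $n^*(C)=O(n\log^3n)$.*

We use four choices of parameters, up to rounding.

| | $T$ | $t$ | $k$ | $a$ | resulting exponent |
|---|---|---|---|---|---|
| (a) | $1$ | $1$ | $n^{1/2}$ | $n^{-1/2}$ | $1+d/4$ |
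| (b), $d=4$ | $n^{5/8}$ | $n^{1/2}$ | $n^{13/16}$ | $1$ | $17/8$ |
| (c) | $n$ | $n$ | $2n$ | $1$ | $d/2$ |
| (d), $d=3,4$ | $t^2$ | $n^{1/(d+1)}$ | $\sqrt{nT}$ | $1$ | $\beta_d$ |

Families (a)–(c) give the lower bound in Theorem 5. The hardest dependence is thus weak and spread out when $d=3$, confined to a scattered product set when $d=4$, and at the resolution of single ranks when $d\ge5$. Family (d) gives the next result.

**Theorem 10** (Low-degree lower bound). *Let $d\in\{3,4\}$, $\varepsilon>0$ and $N\le n^{\beta_d-\varepsilon}$. Draw $C$ from family (d), and then $N$ observations from $C$. Every square-integrable statistic $\Phi$ that is a sum of functions of at most $n^{\varepsilon/d}$ observations satisfies*
$$|\mathbb E\Phi-\mathbb E_\Pi\Phi|\le o(1)\sqrt{\mathrm{Var}_\Pi\Phi}.$$

Bounds of this form are standard evidence of computational hardness (Kunisky et al., 2019), although they do not prove it.

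## 6. Discussion and Conclusion

Invariance to increasing transformations is what makes a universal guarantee possible. With $t=T=a=1$ and $k\to\infty$, an oracle that also knew the marginals would need $O(1)$ observations, while a universal test would need order $k^{d/2}$. With unknown marginals the price of universality is polynomial. Its exponent grows with $d$ for every method, and from five variables on a multiscale copula MMD is optimal.

The exact exponents are proved for bounded copula densities. For arbitrary copulas we have only located the exponent in $[\gamma_d,d/2+1]$.

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Pan, S. Competitive closeness testing. *COLT*, 2011.

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S., and Suresh, A. Competitive classification and closeness testing. *COLT*, 2012.

Albert, M., Laurent, B., Marrel, A., and Meynaoui, A. Adaptive test of independence based on HSIC measures. *Ann. Statist.*, 2022.

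Barbour, A. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

Berrett, T., Kontoyiannis, I., and Samworth, R. Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.*, 2021.

Butucea, C. and Ingster, Y. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.

Chan, S., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

Diakonikolas, I., Kane, D., and Nikishkin, V. Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*, 2015.

Diakonikolas, I., Kane, D., and Liu, S. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154, 2023.

Hitczenko, P. On a domination of sums of random variables by sums of conditionally independent ones. *Ann. Probab.*, 1994.

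Ingster, Y. Asymptotic minimax testing of independence hypothesis. *J. Soviet Math.*, 1989.

Kunisky, D., Wein, A., and Bandeira, A. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.

Li, T. and Yuan, M. On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302, 2019.

Linial, N. and Luria, Z. An upper bound on the number of high-dimensional permutations. *Combinatorica*, 2014.

Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.

Póczos, B., Ghahramani, Z., and Schneider, J. Copula-based kernel dependency measures. *ICML*, 2012.

Radhakrishnan, J. An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A*, 1997.

Ramdas, A., Reddi, S., Póczos, B., Singh, A., and Wasserman, L. On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *AAAI*, 2015.

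Roy, A., Ghosh, A., Goswami, A., and Murthy, C. Some new copula based distribution-free tests of independence among several random variables. arXiv:1903.08987, 2019.

# Appendix

## A. Proof of Lemma 2

Let $\varphi$ detect $C$ from $m$ observations, and fix $\eta\in(0,1)$ and an integer $q$. Split each set of $dm$ positive integers into $d$ consecutive groups of size $m$. For a labeled rank pattern $\sigma$, compute the mean of $\varphi$ when all coordinates are independent and the $j$-th coordinates are uniform on the intervals $[2i,2i+1]$, with $i$ running through the $j$-th group in the order given by $\sigma$. Color the set by this function of $\sigma$, rounded down to multiples of $\eta$.

Ramsey's theorem gives $dq$ integers all of whose $dm$-subsets have the same color $\psi$. Split them into $d$ consecutive groups of size $q$. Let $g_j$ map the $q$ equal subintervals of $[0,1]$ affinely onto intervals $[Y_i,Y_i+\eta]$. Here $i$ runs through the $j$-th group, and the $Y_i$ are independent and uniform on $[2i,2i+1]$. Each realization of $(g_j)$ is strictly increasing, so it sends $C$ into $\mathcal P(C)$ and $\Pi$ into $\mathcal P(\Pi)$.

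With probability at least $1-dm^2/q$, no two observations share a subinterval in any coordinate. Given such a sample, the $dm$ transformed values are independent, each within $\eta$ in total variation of the uniform law on its interval $[2i,2i+1]$. So the rejection probability, averaged over $(g_j)$, is $\mathbb E\psi(\sigma)+O_m(\eta+1/q)$ under both copulas. Let $\eta\to0$ and $q\to\infty$. The labels are uniform given $M$, so the first claim follows.

For the second claim, apply an optimal rank test to $b$ disjoint batches and use Hoeffding's inequality with deviation $1/6$. ∎

## B. Proof of Lemma 4

Put $\lambda=N/K$, $\lambda_Q=N\Pi(Q)\asymp\lambda$ and $\mu_Q=NC(Q)$. The summands of $Z(A)$ are independent, with means $(\mu_Q-\lambda_Q)^2$ and variances
$$2(\mu_Q+\lambda_Q)^2+4(\mu_Q-\lambda_Q)^2(\mu_Q+\lambda_Q).$$

Under independence, a summand exceeds $\ell^4(1+\lambda)$ in absolute value with probability $N^{-\omega(1)}$. Truncation at that level changes its mean by $N^{-\omega(1)}$. By Bernstein's inequality, the truncated sum satisfies (1) with probability at most $e^{-p\ell^2}$. There are $N^{O(p)}$ pairs $(k,A)$ for each $p$, so a union bound proves the first claim.

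In general, let $\Delta=\mathbb EZ(A)$ and $V=\sum_{Q\in A}(\mu_Q+\lambda_Q)^2\le2\Delta+O(\lambda^2|A|)$. Then $\mathrm{Var}\,Z(A)\le2V+4\Delta\sqrt V$. If some $\Delta$ is at least twice its threshold, this variance is $o(\Delta^2)$, and the test rejects with probability $1-o(1)$.

Otherwise use $\int_A\delta_k^2\le2^dK\Delta/N^2$. This gives (3). For $C\in\mathcal C_B$ we also have $\Delta=O(\lambda^2|A|)$, and $\min\{p,\lambda^2|A|\}\le\lambda\sqrt{p|A|}$ gives (2). ∎

## C. Proof of Proposition 8

Here $O(\cdot)$ may depend on $d,B,\varepsilon,\theta$. We write $X\lesssim Y$ if $X\le L^{c_d}Y$ for large $L$, where $c_d$ depends only on $d$. Constants and powers of $\log n$ are thus $\lesssim1$. We take $\theta$ so small that all factors $L^{c_d}$ below are at most $n^{\varepsilon/10}$. Functions on $[0,1)^d$ are extended periodically.

### C.1. Isolating Intervals

For each coordinate $j$, take an independent Poisson process $U_1^j<U_2^j<\cdots$ of rate $n$ on $[0,\infty)$. Let $s_0\in(1/(2n),1/n]$ be a power of two. Let $I_i^j$ be the largest dyadic interval of length at most $s_0$ that contains $U_i^j$ and no other point.

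Moving the points inside these intervals does not change the intervals. Hence, given all intervals, the points are independent and uniform in them. For $x\in[n]^d$, let $\bar f(x)$ be the average of $f$ over $\prod_jI^j_{x_j}$.

Let $\Omega_0$ be the event that each process has exactly $n$ points in $[0,1)$. Its probability is $n^{-O(1)}$. Given $\Omega_0$ these points are uniform order statistics, so
$$\frac{P^C_n(M)}{P_n^\Pi(M)}=\mathbb E\Big[\prod_{x\in M}\bar c(x)\,\Big|\,\Omega_0\Big].\tag{4}$$

Write $\mathbb E_M$ for the average over matchings. Let $\mathbb P_1$ have density $\mathbb E_M\prod_{x\in M}\bar c(x)$ with respect to $\mathbb P(\cdot\mid\Omega_0)$. Under $\mathbb P_1$ the intervals are distributed as those of an $n$-sample from $C$. Each single coordinate has the same law as under $\mathbb P(\cdot\mid\Omega_0)$.

The next lemma uses the entropy method of Radhakrishnan (1997) and Linial & Luria (2014).

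**Lemma 11.** *If $h:[n]^d\to[0,B^2]$, then*
$$\mathbb E_M\prod_{x\in M}h(x)\le n^{O(1)}\exp\Big(n^{1-d}\sum_x(h(x)-1)\Big).$$

*Proof.* Assume $W=\sum_M\prod_{x\in M}h(x)>0$, and draw $M$ with probability proportional to its weight. Give each $i\in[n]$ an independent uniform time in $[0,1]$. In order of decreasing time, reveal the point of $M$ with first coordinate $i$. Let $W_i$ be the sum of $h(y)$ over those $y$ with $y_1=i$ that share no coordinate with a previously revealed point. The entropy chain rule and Gibbs' inequality give $\log W\le\sum_i\mathbb E\log W_i$.

Condition on $M$ and on the time $t$ of $i$. A point $y$ that shares coordinates with exactly $s$ other points of $M$ is counted with probability $t^s$, and there are $O(n^s)$ such $y$. With $h_i=n^{1-d}\sum_{y_1=i}h(y)$, Jensen's inequality yields
$$\mathbb E\log W_i\le\int_0^1\log\Big[(tn)^{d-1}\Big(h_i+O\Big(\sum_{s=1}^{d-1}(tn)^{-s}\Big)\Big)\Big]dt\le(d-1)\log\frac ne+h_i-1+O\Big(\frac{\log n}n\Big).$$
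For the inner factor we used $\log z\le z-1$ when $t>1/n$; its contribution from $t\le1/n$ is $O(1/n)$. Sum over $i$ and use $n!\ge(n/e)^n$. ∎

### C.2. Frequency Bands and Truncation

The *scales* are the numbers $\sqrt nL^i$, $i\ge0$, up to the first one that is at least $n^{3/2+\varepsilon/2}$. We call this last one the *top* scale. Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. To a scale $k$ attach the Fourier multiplier $\chi(\xi/(kL))-\chi(\xi/k)$. At the lowest scale omit the second term, and at the top scale replace the first term by 1.

These multipliers sum to 1. Applying them in all coordinates splits $\delta$ into $O(1)$ *pieces* $f$, each with $\|f\|_\infty=O(1)$. A piece has scales $(k_1,\dots,k_d)$ and the following property.

**(S)** If $k_j>\sqrt n$, the Fourier coefficients of $f$ in the $j$-th variable vanish for $|\xi|\le k_j$.

Call coordinate $j$ *fine* if $k_j>n$, in which case $k_j\ge nL$, and *coarse* otherwise. Put $\alpha_j=\min\{1,n/k_j\}$.

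A sequence of gaps between consecutive points is *tame* if every gap is at most $L/n$ and any $L$ consecutive gaps sum to at least $1/n$. Let $R$ be the event that in every coordinate the first $n+1$ gaps, starting from 0, are tame. It fails with probability $n^{-\omega(1)}$. Let $G$ be the part of $\Omega_0\cap R$ on which
$$\Lambda:=n^{1-d}\sum_x\bar\delta(x)\le L,\qquad\sum_x\bar f(x)^2\le Ln^d\|f\|_2^2\prod_j\alpha_j\ \text{ for every piece }f.\tag{5}$$

**Lemma 12.** $\mathbb P_1(G)=1-o(1)$.

*Proof.* The event $R$ is checked one coordinate at a time. For (5), index the intervals by the labels of a sample $X_1,\dots,X_n$ from $C$.

*The first inequality.* Tuples with a repeated label contribute $O(1)$ to $\Lambda$. For distinct labels $i_1,\dots,i_d$, the values $X^j_{i_j}$ are independent and uniform. The interval around $X^j_{i_j}$ is determined by the other observations in a slab of width $s_0$. These slabs have mass at most $1/n$, and their pairwise intersections have mass $O(n^{-2})$.

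A binomial law differs in total variation from the Poisson law of the same mean by at most its success probability (Barbour & Hall, 1984). So, with error $O(1/n)$, we may replace the other observations by independent Poisson processes, one in each slab. The joint law of the $d$ intervals is therefore within $O(1/n)$ of the product of its marginals. Under that product $\bar\delta$ has mean $\int\delta=0$. Hence $\mathbb E_1\Lambda=O(1)$.

Lemma 11 with $h=\bar c$ gives $\mathbb P_1(\Lambda<-t)\le n^{O(1)}e^{-t}$. Thus $\mathbb E_1|\Lambda|=O(\log n)$, and Markov's inequality applies.

*The second inequality.* Let $\mathsf A_s$ average over dyadic boxes with sides $s=(s_j)$. An isolating interval of length $s_j<s_0$ requires another observation in its parent interval. Sum over the labels and over these other observations. Each term involves at most $2d$ observations, whose joint density is at most $B^{2d}$. Therefore
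$$\mathbb E_1\sum_x\bar f(x)^2\le B^{2d}n^d\sum_{s}\|\mathsf A_sf\|_2^2\prod_j2ns_j.$$
In one fine variable, the mean-zero antiderivative $F$ of $f$ satisfies $\|F\|_2\le\|f\|_2/k$ by (S). Summing $\sup_IF^2\le|I|^{-1}\int_IF^2+2\int_I|Ff|$ over the intervals of length $s$ gives
$$\|\mathsf A_sf\|_2^2\le\min\{1,12/(ks)\}\|f\|_2^2.$$
These factors multiply across coordinates. The sum over dyadic $s_j\le s_0$ contributes $O(\alpha_j\log n)$ for each $j$. Markov's inequality finishes the proof. ∎

Insert $1_G$ in the expectation in (4). This defines a measure $\tilde P\le P_n^C$ of mass $1-o(1)$. By Cauchy–Schwarz,
$$1-o(1)\le\mathrm{ov}_n(C)\Big(1+\sum_M\frac{\tilde P(M)^2}{P^\Pi_n(M)}\Big).$$
Let $\mathbf a_f=n^{(1-d)/2}1_G(\bar f(x))_x$ and $\mathbf a=\sum_f\mathbf a_f$, and let primes denote an independent copy. Lemma 11 with $h=\bar c\,\bar c'$, together with (5), bounds the last sum by $e^{O(L)}\mathbb Ee^{\langle\mathbf a,\mathbf a'\rangle}$.

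Put $Y_f=\langle\mathbf a_f,\mathbf a_f'\rangle$. Hölder's inequality gives
$$\|\mathbb E\,\mathbf a_{f_1}\otimes\dots\otimes\mathbf a_{f_p}\|^2=\mathbb E\prod_iY_{f_i}\le\prod_i\|Y_{f_i}\|_p,$$
and so
$$\mathbb E\langle\mathbf a,\mathbf a'\rangle^p=\|\mathbb E\,\mathbf a^{\otimes p}\|^2\le\Big(\sum_f\|Y_f\|_p^{1/2}\Big)^{2p}.$$
It now suffices to prove that, for every piece,
$$\|Y_f\|_p=o(p)\quad\text{uniformly over integers }p\ge L.\tag{6}$$
Indeed, the terms of the exponential series with $p\ge L$ then sum to $O(1)$. By monotonicity of the norms, the other terms sum to at most $e^L$.

### C.3. Moments in a Fixed Direction

Put $w_j=\max\{n/k_j^2,1/n\}$. A subset $A_j$ of the circle is *$p$-admissible* if its points are at least $1/n$ apart and it is covered by $p$ arcs of length $w_j$. Define
$$m_p(f)=\sup_{A_j\ p\text{-admissible}}\ \sum_{u\in\prod_jA_j}\|f(u)\|^2.$$
Splitting the sets shows that $m_{bp}(f)\le b^dm_p(f)$ for integers $b$.

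**Lemma 13.** *Let $0\le q\le d$ and let $H$ be a Euclidean space. Let $f$ be a bounded periodic $H$-valued function of $q$ variables satisfying (S), and let $v_x\in H$ for $x\in[n]^q$. Put $\Gamma=n^{q-1}\|v\|_\infty\|f\|_\infty$, and let $R$ refer to these $q$ coordinates. For integers $L\le p\le n^{1-\varepsilon/2}L^{d-q}$,*
$$\Big\|1_R\sum_x\langle v_x,\bar f(x)\rangle\Big\|_p\le\eta\Gamma+L^{c_d}\|v\|_2\Big(m_p(f)\prod_j\alpha_j\Big)^{1/2},$$
*where $\eta=O(p/\log n)$. If no coordinate is fine, one can take $\eta=n^{-\omega(1)}$.*

*Proof.* We use induction on $q$. The case $q=0$ is Cauchy–Schwarz. Let the first coordinate be fine if any coordinate is, and drop its index from $k,w,\alpha,U,I$.

Condition on the other coordinates. The sum becomes $\sum_{i\le n}\bar F_i$, where $\bar F_i$ is the average over $I_i$ of a real function $F_i$. This function satisfies (S) and $|F_i|\le\Gamma$.

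*Step 1: blocks.* Split $[n]$ into consecutive blocks of length $r$, the last possibly shorter. Take $r=Ln^2/k^2$ in the coarse case and $r=4/\theta+2$ in the fine case. Set the first block aside; for $k=\sqrt n$ it is the only one. Treat the remaining even and odd blocks separately.

Within one parity class, reveal the gaps in steps, ending the step for block $b$ at $U_{\max b+1}$. This determines $I_i$ for $i\in b$. Each such $i$ is at least $r$ indices beyond the start of the step. Since $U_i$ is uniform in $I_i$ given the intervals and the past,
$$|\mathbb E[\bar F_i\mid\text{past}]|=|\mathbb E[F_i(U_i)\mid\text{past}]|\le\Gamma\sum_{|\xi|>k}(1+4\pi^2\xi^2/n^2)^{-r/2}.$$
This is $n^{-\omega(1)}\Gamma$ in the coarse case and $O(n^{-3}\Gamma)$ in the fine case.

Say that $b$ *survives* if the past gaps form a tame sequence and so do the new gaps. Let $D_b=\sum_{i\in b}\bar F_i$ if $b$ survives, and $D_b=0$ otherwise. All blocks survive on $R$. The new gaps are independent of the past and fail to be tame with probability $n^{-\omega(1)}$. Hence $\sum_b|\mathbb E[D_b\mid\text{past}]|\le\eta\Gamma$.

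*Step 2: decoupling.* Define $\tilde D_b$ like $D_b$, using the same past but an independent copy of the new gaps. Given the original process, the $\tilde D_b$ are independent. Hitczenko (1994) proved for such decoupled tangent sequences that $\|\sum D_b\|_p\le c_0\|\sum\tilde D_b\|_p$ for all $p\ge1$, with an absolute constant $c_0$. Conditional symmetrization and Khintchine's inequality then give
$$\Big\|\sum_bD_b\Big\|_p\le O(\eta\Gamma)+O(1)\Big\|\min_J\Big\{\sum_{b\in J}|\tilde D_b|+\sqrt p\Big(\sum_{b\notin J}\tilde D_b^2\Big)^{1/2}\Big\}\Big\|_p,\tag{7}$$
where $J$ ranges over sets of blocks. From now on $U_i$, $I_i$ and survival refer to the resampled blocks.

A surviving block lies within $O(rL/n)\lesssim w$ of the start of its step. These starts belong to a tame sequence in $[0,2L]$, and their indices are at least $2r$ apart. So each point of the line is within this distance of $O(L^2)$ starts. Each surviving block has $O(L)$ points in any interval of length $1/n$. Consequently:

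**(P)** The points of any $p$ surviving blocks, taken modulo 1, split into $\lesssim1$ sets that are $p$-admissible. This remains true if each point is moved by at most $1/n$ and all are then translated by a common amount.

*Step 3: weights.* Write $x=(i,y)$ with $y\in[n]^{q-1}$. Put
$$\rho_b^2=\sum_{i\in b}\sum_y\|v_{iy}\|^2+\frac{|b|}n\|v\|_2^2,$$
so that $\sum_b\rho_b^2\le2\|v\|_2^2$. Let $\omega_b=1$ in the coarse case, and $\omega_b=\max_{i\in b}\min\{1,1/(k|I_i|)\}$ in the fine case. Write $\tilde D_b=\rho_b\omega_bt_b$, and let $\tau^2$ be the sum of the $p$ largest $t_b^2$.

For any set $J_0$, take $J$ to consist of $J_0$ and the indices of these $p$ largest values. Outside $J$ we have $|t_b|\le\tau/\sqrt p$. So the minimum in (7) is at most
$$r\Gamma|J_0|+2\tau\Big(\sum_{b\notin J_0}\rho_b^2\omega_b^2\Big)^{1/2}.\tag{8}$$
In the coarse case take $J_0=\emptyset$.

In the fine case, a short isolating interval requires a short adjacent gap, so $\mathbb P(|I_i|\le s)\le4ns$ given the original process. Thus the variables $z_b=\rho_b^2\omega_b^2$ are conditionally independent, with total mean at most a deterministic $\sigma^2\asymp\alpha\|v\|_2^2$. Those below $\sigma^2/n$ sum to at most $\sigma^2$. Sort the others into $O(1)$ ranges $(z/L,z]$.

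The number of blocks in one range has mean at most $\mu=L\sigma^2/z$. If the number is at most $L\mu$, the range contributes at most $L^2\sigma^2$. Otherwise put all its blocks in $J_0$. For an integer $u>L\mu$, the number reaches $u$ with probability at most $(e\mu/u)^u\le(e/L)^u$. Hence $|J_0|$ has $L^p$ norm $O(p/\log n)$.

In both cases, the first term of (8) has $L^p$ norm $O(\eta\Gamma)$, and the second is $\lesssim\sqrt\alpha\,\|v\|_2\,\tau$.

*Step 4: induction.* Now freeze the first coordinate and its resampled blocks, and let the other coordinates vary on their tameness event $R'$. We have $\tau\le2\max_e\sum_be_bt_b$, where $e$ runs over a net of at most $(5n)^p$ unit vectors, each with at most $p$ nonzero entries. Therefore
$$\|1_{R'}\tau\|_p\le O(1)\max_e\Big\|1_{R'}\sum_be_bt_b\Big\|_{pL}.$$
The last sum equals $\sum_y\langle v_y^\circ,\overline{f^\circ}(y)\rangle$, where
$$v^\circ_y=\Big(\frac{e_bv_{iy}}{\rho_b}\Big)_i,\qquad f^\circ=\Big(\frac1{\omega_b|I_i|}\int_{I_i}f(u,\cdot)\,du\Big)_i.$$
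Here $i\in b$, and $b$ runs over the surviving blocks in the support of $e$. The function $f^\circ$ satisfies (S). Also $\|v^\circ\|_2\le1$ and $\|v^\circ\|_\infty\le\sqrt n\,\|v\|_\infty/\|v\|_2$.

We claim that
$$m_{pL}(f^\circ)\lesssim m_p(f),\qquad\|f^\circ\|_\infty=O(\sqrt{pr})\,\|f\|_\infty.$$
Let $I_i=[u_i,u_i')$. In the coarse case, or if $|I_i|\le1/k$, the squared norm of the $i$-th component is at most $\int_0^1\|f(u_i+t|I_i|,\cdot)\|^2dt$.

Otherwise let $\phi$ be the periodic kernel with multiplier $(1-\chi(2\xi/k))/(2\pi\mathrm i\xi)$. By scaling, $\|\phi\|_1=O(1/k)$. By (S), $\phi*f$ is an antiderivative of $f$. So the squared norm of the component is at most
$$O(1)\int\big(\|f(u_i-t,\cdot)\|^2+\|f(u_i'-t,\cdot)\|^2\big)\frac{|\phi(t)|}{\|\phi\|_1}\,dt.$$
Sum over $i$ and apply (P) for each fixed $t$. This proves the claim.

The induction hypothesis now gives the main term of the lemma. Its error term $\eta^\circ\Gamma^\circ$ contributes
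$$\lesssim\|v\|_2\,\eta^\circ\Gamma^\circ\lesssim\eta^\circ\Gamma\sqrt{pr/n}.$$
In the fine case $r=O(1)$, so this is $\lesssim p\Gamma n^{-\varepsilon/4}$, which is $O(p\Gamma/\log n)$. In the coarse case no coordinate is fine, and $\eta^\circ=n^{-\omega(1)}$.

Finally, the first block contributes $O(\Gamma)$ in the fine case. In the coarse case it is a single term $\rho_bt_b$ whose original points satisfy (P) on $R$, so Step 4 bounds it directly. ∎

### C.4. What the Test Certifies

**Lemma 14.** *Assume (2), and let $f$ be a piece with no top scale. Then $\|f\|_2^2\lesssim\sqrt K/N$. For the full scan and $p\le n$,*
$$m_p(f)\lesssim\frac{p^{(d+1)/2}}N\prod_{j\text{ coarse}}\frac{n^{3/2}}{\sqrt{k_j}}\prod_{j\text{ fine}}k_j.\tag{9}$$
*For the box scan, (9) holds with $p^d$ in place of $p^{(d+1)/2}$.*

*Proof.* We have $f=\psi*\delta$ with $\psi=\bigotimes_j\psi_j$, where $\|\psi_j\|_1=O(1)$ and $\|\psi'_j\|_1\lesssim k_j$. Let $\mathcal N$ be either $\|\cdot\|_2$ or $m_p^{1/2}$. Both are translation invariant and monotone, and both obey Minkowski's integral inequality.

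Let $\delta^*$ be the average of $\delta$ on the finest grid. Telescoping in each coordinate gives $\delta^*=\sum_\kappa g_\kappa$, a sum over the $O(\ell^d)$ grid resolutions. Here $g_\kappa$ is a signed sum of the $\delta_{\kappa'}$ with $\kappa_j'\in\{\kappa_j,\kappa_j/2\}$, omitting terms with $\kappa'_j<1$.

If $\kappa_j\ge2$, then $g_\kappa$ has mean zero in the $j$-th variable on each interval of resolution $\kappa_j/2$. So it has an antiderivative in that variable bounded by $\int_0^{4/\kappa_j}|g_\kappa(\dots,u_j-t,\dots)|\,dt$. Integrating by parts in every coordinate with $\kappa_j>k_j$ gives
$$\mathcal N(\psi*g_\kappa)\lesssim\mathcal N(g_\kappa)\prod_j\min\{1,k_j/\kappa_j\}.\tag{10}$$

Similarly, $\delta-\delta^*$ is a sum of $d$ bounded functions, the $j$-th having mean zero on the finest intervals of coordinate $j$. Hence
$$\|\psi*(\delta-\delta^*)\|_\infty^2\lesssim\max_j(k_j/N)^2\le\sqrt K/N.\tag{11}$$
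The last step uses $k_j^{3/2}\le n^{9/4+\varepsilon}\le Nn^{(d-1)/4}$, and that all scales are at least $\sqrt n$. Now (2) for the whole cube, (10) and (11) give the $L^2$ bound.

For (9), fix $p$-admissible sets $A_j$. At resolution $\kappa$, take the grid intervals that meet the covering arcs if $j$ is coarse, and those that meet $A_j$ if $j$ is fine. Their numbers are $O(p(w_j\kappa_j+1))$ and at most $2p$, respectively. Their product is a $2p$-box. Each interval contains at most $2n/\kappa_j+1$ points of $A_j$, so (2) gives
$$m_p(\delta_\kappa)\lesssim\frac{p^{(d+1)/2}}N\prod_j(n+\kappa_j)\prod_{j\text{ coarse}}\sqrt{w_j\kappa_j+1}.$$
Multiply by $\prod_j\min\{1,k_j/\kappa_j\}^2$. The result is largest at $\kappa=k$, where it has the order stated in (9).

The remainder in (11) contributes $\lesssim N^{-1}\prod_j\sqrt{k_j}\,|A_j|$. This also obeys (9), because $|A_j|=O(n\sqrt{pw_j})$ for coarse $j$ and $|A_j|\le2p\le2\sqrt{pk_j}$ for fine $j$.

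For the box scan, use $m_p\le p^dm_1$ and the fact that a 2-box is a union of at most $2^d$ 1-boxes. ∎

### C.5. Proof of (6)

By (5), $|Y_f|\lesssim n\|f\|_2^2\prod_j\alpha_j$. This is $\lesssim\sqrt n$ if $f$ has a top scale. Otherwise it is $\lesssim n^{1+d/2}/N\le n^{1-\varepsilon}$. So (6) holds for $p>n^{1-\varepsilon/2}$.

For smaller $p$, condition on the primed copy and apply Lemma 13 with $v=n^{(1-d)/2}\mathbf a_f'$. Then $\Gamma=O(1)$. Combining the result with the bound above, we get $\|Y_f\|_p\le O(p/\log n)+y$, where
$$y\lesssim n\|f\|_2^2,\qquad y^2\lesssim n^{2-d}\|f\|_2^2\,m_p(f)\prod_j\alpha_j^2.\tag{12}$$
Since $f$ is bounded, $m_p(f)\lesssim\prod_j\min\{n,pnw_j\}$. Therefore
$$y^2\lesssim n^2\|f\|_2^2\prod_j\min\{1,pn/k_j^2\}.\tag{13}$$
If $f$ has a top scale, (13) gives $y^2\lesssim pn^{-\varepsilon}$, and (6) follows.

Otherwise put $\tilde K=\prod_j\max\{k_j,\sqrt{pn}\}$, so that $\|f\|_2^2\lesssim\tilde K^{1/2}/N$. The first bound in (12) and the bound (13) become
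$$y\lesssim n\tilde K^{1/2}/N,\qquad y^2\lesssim n^2(pn)^d\tilde K^{-3/2}/N.$$
Together they give $y^5\lesssim n^{5+d}p^d/N^4$.

Inserting Lemma 14 into the second bound in (12) gives $y^2\lesssim n^{2+d/2}p^{(d+1)/2}/N^2$ for the full scan, and $y^2\lesssim n^{2+d/2}p^d/N^2$ for the box scan.

Thus $y\lesssim pn^{-4\varepsilon/5}$ as soon as $Nn^{-\varepsilon}$ is at least one of the applicable quantities
$$\underbrace{n^{(d+5)/4}p^{(d-5)/4}}_{\text{all three tests}},\qquad\underbrace{n^{1+d/4}p^{(d-3)/4}}_{\text{full scan}},\qquad\underbrace{n^{1+d/4}p^{(d-2)/2}}_{\text{box scan}}.$$

- For $d\ge5$, the first quantity is at most $n^{d/2}$.
- For the full scan with $d=3$, the second is $n^{7/4}$.
- For the full scan with $d=4$, $\min\{n^{9/4}p^{-1/4},n^2p^{1/4}\}\le n^{17/8}$.
- For the box scan with $d=3$, $\min\{n^2p^{-1/2},n^{7/4}p^{1/2}\}\le n^{15/8}$.
- For the box scan with $d=4$, $\min\{n^{9/4}p^{-1/4},n^2p\}\le n^{11/5}$.

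This proves (6) and Proposition 8. ∎

## D. Proof of Theorem 7

Let $N\asymp n^{d/2+1+\varepsilon}$, and suppose that (3) holds for a regular grid. By Lemmas 2 and 4, it suffices to show that the total variation distance between $P_n^C$ and $P_n^\Pi$ tends to zero.

Given $n$ observations, enclose each coordinate value in its grid interval at the least resolution $k_j\in[n,k^*]$ that isolates it. Use $k^*$ if there is none. This gives cells $Q_1,\dots,Q_n$, which determine the ranks except with probability $O(n^2/k^*)=o(1)$. As in C.1, moving the points inside their cells does not change the cells. So the likelihood ratio of the cells is $\prod_i(1+e_i)$, where $e_i=C(Q_i)/\Pi(Q_i)-1$.

Work under $\Pi$. Each point is conditionally uniform in its cell, so $\mathbb Ee_i=0$. Given the $i$-th observation, its cell has resolution $k$ with probability at most $(4n)^d/K$. Since $K\ge n^d$, (3) gives
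$$\mathbb Ee_i^2\le\sum_k\frac{(4n)^d}K\|\delta_k\|_2^2=o(1/n).$$
The same bound holds for the values $e_i'$ computed without the last observation.

Deleting an observation changes the cell of another only if the two are the only occupants of some grid interval. Each observation has at most $d$ such partners. Let $\mathcal A$ be the set of $i<n$ whose cells change when observation $n$ is deleted. Then $|\mathcal A|\le d$, and exchangeability gives $\mathbb E\sum_{i\in\mathcal A}e_i^2\le d\,\mathbb Ee_1^2$.

Given the first $n-1$ observations, $i\in\mathcal A$ has probability at most $2d/n$. Hence $\mathbb E\sum_{i\in\mathcal A}e_i'^2=o(1/n)$ as well. The Efron–Stein inequality now gives $\mathrm{Var}\sum_ie_i=o(1)$.

Thus $\sum_ie_i$ and $\sum_ie_i^2$ tend to zero in probability. The likelihood ratio tends to 1 in probability under $\Pi$, which proves the claim. ∎

## E. Proofs of the Lower Bounds

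*Proof of Lemma 9.* Put $n'=\lceil n\log^3n\rceil$ and $\nu=(t/T)^d$. Compute empirical distribution functions $\hat F_j$ from $n'$ observations. The test will use only ranks, so assume uniform marginals. By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$\hat F_j(u)-\hat F_j(u')=u-u'+o(1/k)\quad\text{whenever }|u-u'|\le2/T.$$
On each chosen segment $b$ of coordinate $j$, we then have $\hat F_j(u)=u+s_{jb}+o(1/k)$ for some shift $s_{jb}\in n^{-2}\mathbb Z\cap[-1,1]$. There are $n^{O(t)}$ candidate vectors $s$ of shifts.

For a candidate $s$, decode $u_j$ as $\hat F_j(u_j)-s_{jb}$, using the first chosen segment $b$ that contains this value. Let $g_s(u)$ be $g$ at the decoded point, or 0 if some coordinate cannot be decoded. Every $g_s$ has support of volume $O(\nu)$. For the correct $s$, we have $g_s=g$ on all but an $o(1)$ fraction of the support of $g$. Therefore $\int g_s\,d(C-\Pi)\ge a\nu/2$.

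Reject if, for some $s$, the mean of $g_s$ over $n'$ fresh observations exceeds its mean over $n'$ synthetic points by $a\nu/4$. By Bernstein's inequality, a deviation of $a\nu/4$ from the expected difference has probability $e^{-\Omega(n'a^2\nu)}=e^{-\Omega(t\log^3n)}$. A union bound over $s$ completes the proof. ∎

*Proof of the lower bound in Theorem 5.* Take uniform marginals, and let $g,g'$ be independent draws from one family. Let $\sigma_j$ be the number of segments they share in coordinate $j$. Given the segments, $\langle g,g'\rangle$ is $(2/k)^d$ times a sum of $(k/2)^d\prod_j(\sigma_j/T)$ independent signs. So the likelihood ratio of the mixture, for $N$ observations, has second moment
$$\mathbb E(1+a^2\langle g,g'\rangle)^N\le\mathbb Ee^Y,\qquad Y=\tfrac12N^2a^4(2/k)^d\prod_j\frac{\sigma_j}T.$$
If $\mathbb Ee^Y\to1$, the mixture approaches $\Pi^{\otimes N}$ in total variation, and no test detects the whole family.

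In (a) and (c), $Y$ is deterministic. It tends to zero when $N=o(n^{1+d/4})$ and $N=o(n^{d/2})$, respectively.

In (b), let $N=o(n^{17/8})$ and $\sigma=\max_j\sigma_j$. Then $Y\le o(1)\,\sigma^4n^{-3/2}$. The $i$-th factorial moment of $\sigma_j$ is at most $\mu^i$, where $\mu=t^2/T=n^{3/8}$. Hence $\mathbb P(\sigma\ge u)\le4e^{-u}$ for $u\ge10\mu$. When $\sigma\le10\mu$ we have $Y=o(1)$. Since $\sigma\le t=\sqrt n$, we always have $Y\le o(1)\sigma$. Therefore $\mathbb Ee^Y\to1$.

By Lemma 9, all three families have oracle sample size at most $n^{1+o(1)}$. ∎

*Proof of Theorem 10.* Let $D=n^{\varepsilon/d}$. By Cauchy–Schwarz, it suffices to bound the Hoeffding components of orders 1 to $D$ of the mixture likelihood ratio. Their total squared norm is
$$\sum_{1\le m\le D}\binom Nm\mathbb E\langle g,g'\rangle^m\le\sum_{1\le i\le D/2}\frac{\mathbb EY^i}{i!},$$
because odd moments of a sum of signs vanish and even moments are at most Gaussian.

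In family (d), $(kT)^{d/2}\asymp n^{d/4+3d/(2d+2)}=n^{\beta_d}$, so $Y=O(n^{-2\varepsilon})\prod_j\sigma_j$. Here $t^2/T=1$, so the factorial moment bound gives $\mathbb E\sigma_j^i\le i^i$. The sum is therefore at most $\sum_{i\ge1}\big(O(n^{-2\varepsilon}D^d)\big)^i=o(1)$. ∎
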